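# CUI Bases: An Optimal Representation for Conditional Utility Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Engel and Wellman showed that conditional utility independence (CUI) conditions, one per attribute, reduce a utility function to conditional utility functions over the cliques of an acyclic network. The number of these functions is exponential in a nesting depth. We improve both the graph and the count. Under a standard regularity assumption, the cliques of the mutual dependence graph suffice, and we give a sharp bound on the number of functions per clique. For $n$ attributes, this can reduce the representation from $\exp(\Omega(n^{1/4}))$ values to $O(n)$. For an arbitrary set of CUI conditions, we determine exactly how many assessments are needed to recover the utility function stably. We also give an evaluation algorithm that is polynomial in the size of the representation when the number of conditions per attribute is bounded.

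## 1. Introduction

A decision maker who maximizes expected utility needs a utility function, and over many attributes such a function is too large to assess outcome by outcome. Independence conditions reduce the task. For conditional additive independence the reduction is well understood: the function is a sum over the cliques of an undirected graph (Bacchus & Grove, 1995). Conditional utility independence is weaker, and allows attributes to be complements or substitutes. It is also asymmetric, and the equations it imposes are nonlinear. Engel and Wellman (2008) handled these difficulties by ordering the attributes and building a directed acyclic graph (DAG), the *CUI network*. Their main result represents the utility function by conditional utility functions over the cliques of this network.

We show that no ordering is needed, and that much less data can suffice. Join two attributes when each may depend on the other. Let $N$ be the number of parameters of an additive model over the cliques of this graph. Let $\tau$ be the largest size of a clique whose members have nonempty, pairwise disjoint CUI sets. Our main theorem represents a regular utility function by at most $2^\tau$ conditional utility functions per clique, and by at most $2^\tau N$ values in all. At least $N$ values are always necessary, and for some conditions $2^\tau N$ are necessary. When each CUI set contains more than half of the attributes, $\tau=1$, so the weaker independence concept costs at most a factor of two.

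The values we use form a *CUI basis*, which is defined for any set of CUI conditions. Its size is exactly the least number of queries with which the utility function can be elicited so that small violations of the conditions cause proportionally small errors.

## 2. Background

Let $S=\{1,\dots,n\}$ be the set of attributes. Attribute $i$ has a finite domain of size $d_i\ge2$, with two distinguished values called $0$ and $1$. An *outcome* assigns a value to each attribute, and a utility function $U$ is a real function of outcomes. The *support* $\operatorname{supp}(x)$ of a full or partial assignment $x$ is the set of attributes at which it is nonzero. We write $|x|$ for the size of the support. A *conditional utility function* over $C\subseteq S$ is obtained from $U$ by fixing the attributes outside $C$.

Given an attribute $i$ and a nonempty set $Y\subseteq S\setminus\{i\}$, we write an outcome as $(a,y,z)$. Here $a$ is the value of $i$, $y$ is the assignment to $Y$, and $z$ is the assignment to the rest.

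**Definition 1.** $U$ satisfies $\mathrm{CUI}(Y,i)$ if there are functions $f$ and $g>0$ with
$$U(a,y,z)=f(a,z)+g(a,z)\,U(0,y,z). \tag{1}$$
We call this a condition *of attribute $i$*, and call $Y$ its *CUI set*.

Equivalently, preferences over lotteries on $Y$ are unaffected by the value of $i$ when the rest is fixed (Keeney & Raiffa, 1976). Independence of $Y$ from a set $X$ amounts to $\mathrm{CUI}(Y,i)$ for all $i\in X$, since the attributes of $X$ can be changed one at a time. Definition 1 therefore covers all CUI statements. Throughout, $\sigma$ is a set of such conditions.

**Definition 2.** $U$ is *regular* if changing a single attribute from $0$ to $1$ always changes the value of $U$.

This holds under the common assumption that each attribute has two reference values, one always preferred to the other (e.g., Leonelli & Smith, 2017).

When $\sigma$ has at most one condition per attribute, we denote the CUI set of $i$ by $Y_i$, with $Y_i=\emptyset$ if there is no condition. We put $P_i=S\setminus(Y_i\cup\{i\})$.

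This is the setting of Engel and Wellman (2008). Given an ordering of $S$, their procedure $\mathcal C$ builds a DAG $G$ in which every member of $P_i$ that follows $i$ is a parent of $i$. The network retains the conditions $\sigma_G$, in which the CUI set of $i$ consists of the other attributes that are neither parents nor descendants of $i$. Their Proposition 2 represents $U$ by functions of at most $\max_i|P_i|+1$ attributes. Their Proposition 11 applies the decomposition recursively, and arrives at conditional utility functions over the undirected cliques of $G$.

Their Proposition 2 does not need regularity. The recursion needs an assumption of this kind, because it divides by utility differences between fixed assignments. Section 4 shows that clique bounds fail without one.

### 2.1 Motivation

A CUI network loses information in two places. First, it discards the conditions that conflict with its ordering. Conditions assessed separately for each attribute need not fit any ordering, and the discarded ones may be exactly those that keep the cliques small.

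Second, each level of the recursion sees only the subnetwork on a set of parents, and it doubles the number of functions. A clique with $m$ attributes may thus carry $2^m$ functions, even if conditions involving other attributes make nearly all of them redundant. Section 4 shows that each loss can be superpolynomial in $n$.

### 2.2 Related Work

The multilinear and multiplicative forms (Keeney, 1972, 1974) solve two particular systems of utility independence conditions, and Bell (1977) treats conditions along a time sequence. For additive models over overlapping sets, elicitation relative to a reference outcome is developed by Braziunas and Boutilier (2005), and a directed representation by Brafman and Engel (2009).

The closest later work is that of Abbas (2010, 2011). He expands a utility function around reference values and simplifies the expansion using partial utility independence, displayed in diagrams that may contain cycles. Leonelli and Smith (2017) use the acyclic diagrams to obtain an expansion with univariate conditional utilities and $2^n$ corner values. We know of no earlier bound in terms of $N$ for cyclic conditions, and no matching lower bound for arbitrary $\sigma$.

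Several of our tools are borrowed. Lemma 1 is the usual two-point solution for $f$ and $g$ (Keeney & Raiffa, 1976; Engel & Wellman, 2008, Section 5.1). The classes of Section 3.1 are modeled on the description of a quotient by a binomial ideal through classes of monomials (Eisenbud & Sturmfels, 1996). The lower bounds use the familiar interaction basis for functions on a product set. The counting arguments use degeneracy orderings and the greedy construction of a kernel in a digraph.

Finally, minimizing clique size over orderings is related to the clique number of a tournament (Aboulker et al., 2023). Tournaments for which this number is polynomially large come from Nassar and Yuster (2019), as noted by Aboulker et al. (2026). Our grid example follows their approach.

## 3. CUI Bases

We first associate a graph and an equivalence relation with $\sigma$. We then show that one value from each of certain equivalence classes determines $U$, and we count those classes.

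### 3.1 Mutual Dependence and Moves

**Definition 3.** The *mutual dependence graph* $M$ has vertex set $S$. Distinct attributes $i,j$ are adjacent unless one of them lies in a CUI set of the other. A *clique outcome* is an outcome whose support is a clique of $M$.

Cliques need not be maximal, and the empty set is a clique. We denote the size of a largest clique by $\omega$, and the number of clique outcomes by
$$N=\sum_{C\text{ clique of }M}\ \prod_{i\in C}(d_i-1).$$

Every network built from $\sigma$ by procedure $\mathcal C$ contains $M$, because the later endpoint of an edge of $M$ becomes a parent of the earlier one. The mutual dependence graph of $\sigma_G$ is $G$ itself, with directions ignored.

It helps to picture an outcome as a placement of *tokens*, one on each attribute of its support, labeled with that attribute's value.

**Definition 4.** Let $\mathrm{CUI}(Y,i)\in\sigma$ and $i\in\operatorname{supp}(x)$. If $Y$ holds at least two tokens, then $x$ is *crowded*. If $Y$ holds exactly one, a *move* picks up that token and puts it on any attribute of $Y$, possibly the same one, with any nonzero value. The move is *forward* if the token had value $1$ when it was picked up.

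Moves are reversible and preserve $|x|$. They therefore partition the outcomes into *classes*. A class is *live* if it contains no crowded outcome, and $\rho$ denotes the number of live classes.

**Definition 5.** A *CUI basis* for $\sigma$ consists of one outcome from each live class, chosen to have as many values equal to $1$ as possible.

As an example, take three attributes with $d$ values each, and let $Y_1=\{2,3\}$, $Y_2=\{3\}$, $Y_3=\emptyset$. The graph $M$ has no edges. Each outcome with at most one token is a live class by itself, and outcomes with three tokens are crowded. For each $a\ne0$ there are two more live classes,
$$\{(a,v,0),(a,0,v):v\neq0\}\qquad\text{and}\qquad\{(0,a,v):v\ne0\}.$$
Hence $N=1+3(d-1)$ and $\rho=1+5(d-1)$.

### 3.2 CUI Reconstruction

The reconstruction uses a single identity.

**Lemma 1.** *Let $U$ be regular and satisfy $\mathrm{CUI}(Y,i)$. Let $y^0,y^1$ be assignments to $Y$ that differ at just one attribute, where they have values $0$ and $1$. For all $a,a^0,y,z$,*
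$$U(a,y,z)=U(a,y^0,z)+\frac{U(a,y^1,z)-U(a,y^0,z)}{U(a^0,y^1,z)-U(a^0,y^0,z)}\,\bigl(U(a^0,y,z)-U(a^0,y^0,z)\bigr). \tag{2}$$

*Proof.* By (1), $U(a,\cdot,z)$ is an affine function of $U(a^0,\cdot,z)$. The denominator is nonzero by regularity, so the fraction is the slope of that function. □

Regularity concerns only the values $0$ and $1$, which is why we distinguish forward moves. Call a set of outcomes *generating* if every outcome in a live class can be reached from it by forward moves.

**Lemma 2.** *A sequence of moves from $x$ to $x'$ can be replaced by a sequence of forward moves, through the same supports, from some $\tilde x$ to $x'$. The outcome $\tilde x$ is obtained from $x$ by changing some nonzero values to $1$. Consequently:*

1. *A CUI basis is generating.*
2. *A set is generating if it meets every live class and is closed under changing nonzero values to $1$.*
3. *Every outcome outside the live classes can be reached by forward moves from a crowded outcome.*

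*Proof.* Follow the individual tokens through the sequence. In each outcome, give value $1$ to every token that will be picked up later. Whether a move is allowed depends only on supports, so each step is still a move, and it is now forward. The last outcome is unchanged.

The outcome $\tilde x$ lies in the class of $x$. If $x$ belongs to a basis, maximality gives $\tilde x=x$, which proves the first consequence. The second is immediate. The third holds because being crowded depends only on the support. □

**Proposition 3.** *Let $B$ be generating. Every regular $U$ satisfying $\sigma$ can be computed from its values on $B$ by a finite sequence of applications of (2) with $a^0=0$. The sequence does not depend on $U$.*

*Proof.* We use induction on the number of tokens. Suppose $U$ is known at all outcomes with fewer than $\ell$ tokens.

Let $x=(a,y,z)$ have $\ell$ tokens and be crowded, with $a\neq0$ and $|y|\ge2$. Take $y^0=0$, and let $y^1$ have a single token, of value $1$, on an attribute of $\operatorname{supp}(y)$. Every outcome on the right of (2) has support properly contained in $\operatorname{supp}(x)$. Thus we obtain $U(x)$.

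Next consider a forward move between outcomes with $\ell$ tokens. It has the form $(a,y^1,z)\to(a,y,z)$, where $a\ne0$ and $y^1$ is a single token of value $1$. Take $y^0=0$. Apart from $(a,y^1,z)$, each outcome on the right of (2) has support properly contained in that of one end of the move. Thus the value before the move yields the value after it.

Every outcome with $\ell$ tokens is reachable by forward moves from $B$ or, by Lemma 2, from a crowded outcome. This completes the induction. □

### 3.3 Size of CUI Bases

By Proposition 3, $\rho$ values determine $U$. We now bound this number, starting with at most one condition per attribute.

**Definition 6.** The *packing number* $\tau$ is the largest size of a clique $K$ of $M$ for which the sets $Y_i$, $i\in K$, are nonempty and pairwise disjoint.

Clearly $\tau\le\omega$. The following lemma, proved in the appendix, is the main combinatorial step.

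**Lemma 4.** *Let $\sigma$ have at most one condition per attribute. For each clique $C$ of $M$ there is a family $\mathcal F(C)$ of at most $2^\tau$ subsets of $S\setminus C$, depending only on $\sigma$, with the following property. Every live class contains an outcome that is nonzero on some clique $C$, equal to $1$ on some $F\in\mathcal F(C)$, and zero elsewhere.*

**Theorem 5.** *Let $\sigma$ have at most one condition per attribute. Every regular $U$ satisfying $\sigma$ is determined by at most $2^\tau$ conditional utility functions over each clique of $M$. The assignments at which the other attributes are fixed depend only on $\sigma$. Moreover,*
$$N\le\rho\le2^\tau N .$$

*Proof.* Let $B$ be the set of all outcomes of the form described in Lemma 4. It has at most $2^\tau N$ elements and meets every live class, so $\rho\le 2^\tau N$. It is closed under changing nonzero values to $1$, so it is generating.

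The values of $U$ on $B$ are entries of the conditional utility functions over cliques $C$ obtained by fixing some $F\in\mathcal F(C)$ at $1$ and the remaining attributes at $0$. By Proposition 3, these functions determine $U$.

Finally, a clique outcome is not crowded and admits no move. It is therefore a live class by itself, and $N\le\rho$. □

The first assertion also holds for infinite domains. To recover $U(x)$, restrict the domain of each $i$ to $\{0,1,x_i\}$.

The theorem is especially strong in the range where a CUI network already saves a constant fraction of the dimension.

**Corollary 6.** *In Theorem 5, let $k=\max_i|P_i|$. Then $\omega\le k+1$. If $k+1\le(1-\epsilon)n$ with $\epsilon>0$, at most $2^{1/\epsilon}$ functions per clique suffice. If $k+1<n/2$, two suffice, and $\rho\le2N$.*

*Proof.* The neighbors of $i$ in $M$ belong to $P_i$. Each $Y_i$ has at least $n-k-1$ elements, so $\tau\le n/(n-k-1)$. □

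A CUI network holds one condition for each attribute, whereas a basis can use any number of them.

**Proposition 7.** *If $\sigma$ has at most $b$ conditions per attribute, then $N\le\rho\le4^{b\omega}N$.*

## 4. CUI Modeling Examples

We first check the count against the two classical forms. Suppose $n\ge2$ and $Y_i=S\setminus\{i\}$ for all $i$. The outcomes with two tokens form a single live class, and those with more are crowded. Hence $\rho=2+\sum_i(d_i-1)$, the number of parameters of the multiplicative form.

Suppose instead that $\sigma$ consists of $\mathrm{CUI}(\{j\},i)$ for all $i\ne j$. Each support of size at least two then carries one live class. Hence $\rho=2^n+\sum_i(d_i-2)$, the number of parameters of the multilinear form. Both counts include the two parameters that fix the utility scale.

The next example measures the cost of imposing an ordering. The attributes are the cells $(p,q)$ of an $m\times m$ grid, each with $d$ values. Put $(p',q')$ in $P_{(p,q)}$ when
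$$p'=p,\ q'<q,\qquad\text{or}\qquad q'=q,\ p'<p,\qquad\text{or}\qquad p'>p,\ q'\ne q .$$

**Proposition 8.** *For these conditions on $n=m^2$ attributes, $\omega=1$ and $\rho\le2nd$. For every ordering, the network built from them by procedure $\mathcal C$ has a clique of size at least $n^{1/4}/\sqrt2$.*

By Theorem 9 below, a representation that uses only the conditions retained by such a network needs at least $d^{\,n^{1/4}/\sqrt2}$ values. Theorem 5 needs two univariate functions per attribute.

There is a gain even when the conditions come from a network. Take $m$ pairs of boolean attributes and one more boolean attribute $t$. Make each member of a pair a parent of both members of every earlier pair, and leave $t$ isolated. Then $Y_t=S\setminus\{t\}$, and $Y_i=\{i',t\}$, where $i'$ is the partner of $i$. Here $\omega=m$ but $\tau=1$, so $\rho\le2(3^m+1)$.

The nested algorithm decomposes a factor of the first pair using only the subnetwork on the other pairs. The conditions of that subnetwork are $\mathrm{CUI}(\{i'\},i)$, and every strictly increasing function satisfies them. The algorithm must therefore keep at least $4^{m-1}$ values.

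Lastly, regularity cannot simply be dropped. Take four attributes with a common domain of size $d$, and the network with arcs $4\to3\to2\to1$ and $4\to1$. Its conditions are $\mathrm{CUI}(\{3\},1)$ and $\mathrm{CUI}(\{4\},2)$, so $\omega=2$ and $N=(2d-1)^2$. Both conditions hold for
$$U(x)=h(x_1,x_2,x_3)\cdot\mathbf 1[x_3=x_4]$$
with any positive function $h$. This family has $d^3$ free parameters, so a bounded number of bivariate conditional utility functions cannot determine it.

## 5. Representation and Elicitation

We now compare CUI bases with all other ways of eliciting $U$. A *scheme* is a deterministic procedure that queries an unknown function $W$ and returns a function $\hat W$. Each query asks for the expected value of $W$ under a lottery, and may depend on earlier answers.

Stated conditions will seldom hold perfectly. Let $\|\cdot\|$ be the maximum norm, and define the *defect* of $W$ by
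$$\delta(W)=\max_{\mathrm{CUI}(Y,i)\in\sigma}\ \inf_{f,\ g>0}\ \bigl\|W(a,y,z)-f(a,z)-g(a,z)W(0,y,z)\bigr\|,$$
with $\delta=0$ if $\sigma$ is empty.

**Definition 7.** A scheme is *exact* if $\hat U=U$ for every regular $U$ satisfying $\sigma$. It is *stable* if for every such $U$ there is a constant $K$ with $\|\hat W-W\|\le K\delta(W)$ for all $W$ in a neighborhood of $U$.

A stable scheme is exact, since such a $U$ has defect zero.

**Theorem 9.** *Let $\sigma$ be any set of CUI conditions.*

1. *Querying a CUI basis and applying Proposition 3 is a stable scheme with $\rho$ queries.*
2. *Every stable scheme makes at least $\rho$ queries in the worst case.*
3. *Every exact scheme makes at least $N$ queries in the worst case.*

The idea of the second part is that each live class gives a direction in which an additive function can be perturbed by $\epsilon$ with defect only $O(\epsilon^2)$. A stable scheme must detect every combination of these directions.

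The third part shows that the dimension $\omega$ in Theorem 5 is optimal. If all domains have size $d$, then $N\ge d^\omega$. No fixed number of conditional utility functions of lower dimension can therefore suffice for all $d$.

The factor $2^\tau$ is also best possible, even without the requirement of stability.

**Proposition 10.** *For all $b,t\ge1$ there is a set $\sigma$, with $b$ conditions per attribute and $\omega=t$, for which every exact scheme needs $\bigl(4^b/(b+1)\bigr)^tN$ queries. For $b=1$ it has $\tau=t$, and this number equals $2^\tau N$.*

*Proof.* Take $t$ disjoint groups of $2b+1$ boolean attributes, each arranged in a circle. Impose $\mathrm{CUI}(\{j\},i)$ whenever $j$ is one of the $b$ successors of $i$ in its circle. A clique of $M$ is a set with at most one attribute from each group. Hence $\omega=t$ and $N=(2b+2)^t$, and $\tau=t$ if $b=1$.

Every strictly increasing function is regular and satisfies $\sigma$. These functions form an open set in a space of dimension $2^{(2b+1)t}$. If a scheme makes fewer queries than that on one of them, some small perturbation leaves all its answers unchanged. □

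In particular, the base $4^b$ in Proposition 7 is optimal to within a factor of $b+1$.

## 6. Evaluation

Proposition 3 fills in the whole utility table, which takes exponential time. To evaluate a single outcome $x$, we instead maintain the values of $U$ on a small set around a reference outcome. We change the reference one attribute at a time until it reaches $x$, updating the values with (2) at each step.

**Theorem 11.** *Let $\sigma$ have at most $b\ge1$ conditions per attribute. A CUI basis can be found in time $N^{O(b)}$. Given the values on this basis of a regular $U$ satisfying $\sigma$, any value $U(x)$ can be computed with $N^{O(b)}$ arithmetic operations.*

Since $N\le\rho$, for fixed $b$ the cost is polynomial in the size of the representation.

## 7. Conclusions

The dimension needed to represent a regular utility function under CUI conditions is governed by mutual dependence. With one condition per attribute, at most $2^\tau$ conditional utility functions per clique suffice, and neither the dimension nor this factor can be improved in general. For arbitrary conditions, a CUI basis has exactly the least size that permits stable elicitation.

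We have not determined the least number of queries of an exact but unstable scheme for every $\sigma$. It lies between $N$ and $\rho$. Nor have we bounded the stability constants, or characterized which tables of values on a basis extend to a function satisfying $\sigma$.

## Appendix A. Proofs

### A.1 Lemma 4

*Proof.* Let $H$ be the digraph with an arc $i\to j$ whenever $j\in Y_i$. The cliques of $M$ are the sets that span no arc of $H$. Write $Y(C)=\bigcup_{i\in C}Y_i$, so that a clique $C$ is disjoint from $Y(C)$. Since a live class has no crowded outcome, we have the following.

(∗) If $x$ lies in a live class, each member of $\operatorname{supp}(x)$ has at most one out-neighbor in $\operatorname{supp}(x)$.

*Step 1: roots and cycles.* Choose a *root* in each strongly connected component of $H$ that has no outgoing arc. For a root $r$, the set $Y_r$ lies in the component of $r$. Hence the roots form a clique of $M$, and their sets $Y_r$ are pairwise disjoint.

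Every attribute has a directed path to a root. Number the attributes in nondecreasing order of their distance to the set of roots, and put $s(i)=\min Y_i$ when $Y_i\ne\emptyset$. If $i$ is not a root, then $s(i)<i$. Every cycle of the map $s$ therefore contains a root. It contains only one, because it lies within a single component. If the root $r$ lies on a cycle of $s$, denote that cycle by $O_r$.

A *description* of a live class is a triple $(x,C,R)$, where $x$ belongs to the class, $C$ is a clique, and $R$ is a set of roots lying on cycles of $s$, such that

- $\operatorname{supp}(x)$ is the disjoint union of $C$, a subset of $Y(C)$, and the cycles $O_r$ for $r\in R$;
- none of these cycles meets $Y(C)$.

By (∗), the only arc from a vertex of such a cycle to $\operatorname{supp}(x)$ is its arc along the cycle. There are thus no chords, no arcs between two of the cycles, and no arcs between a cycle and $C$. In particular, $C\cup R$ is a clique.

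*Step 2: every live class has a description.* Choose $x$ in the class to minimize the sum of the elements of $T=\operatorname{supp}(x)$. If $i,j\in T$ and $i\to j$, then $j=s(i)$, since otherwise we could move the token from $j$ to $s(i)$.

We grow a clique $C\subseteq T$, starting from $\emptyset$. Put $O=T\setminus(C\cup Y(C))$ at each stage. We maintain the property that no arc leads from $O$ to $C$. While some $v\in O$ has no in-neighbor in $O$, add $v$ to $C$. There is no arc from $v$ to the old $C$, and none in the other direction since $v\notin Y(C)$. So $C$ remains a clique, and the choice of $v$ preserves the property.

When this stops, every vertex of $O$ has at least one in-neighbor in $O$ and, by (∗), at most one out-neighbor there. So $O$ is a disjoint union of directed cycles, possibly none. These are cycles of $s$, and we have a description.

*Step 3: a description with $|R|$ minimal has $Y_r\cap Y(C)=\emptyset$ for all $r\in R$.* Suppose $u\in Y_r\cap Y(C)$, and write $O_r$ as
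$$r=v_0\to v_1\to\dots\to v_m=r,\qquad m\ge2.$$
Use the condition of $r$ to move the token from $v_1$ to $u$, obtaining $x'$. Let
$$C'=C\cup\{v_t:2\le t\le m,\ t\text{ even}\}.$$
The vertices $v_2,\dots,v_m$ induce a directed path, with no arcs to or from $C$. Hence $C'$ is a clique. The other vertices of this path lie in $Y(C')$, as does $u$. The remaining cycles are disjoint from $Y(C')$. So $(x',C',R\setminus\{r\})$ is a description, contradicting minimality.

*Step 4: the families.* Fix a clique $C$. Link two attributes of $Y(C)$ if they lie in a common $Y_i$ with $i\in C$, and call the connected components *blocks*. Let $R(C)$ be the set of roots $r\notin C$ that lie on a cycle of $s$, make $C\cup\{r\}$ a clique, and satisfy $Y_r\cap Y(C)=\emptyset$.

Consider the sets $\{\min Q\}$ for blocks $Q$, and the sets $O_r$ for $r\in R(C)$. Let $\mathcal F(C)$ consist of all unions of these sets that are disjoint from $C$, including the empty union.

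For each block $Q$, choose $i\in C$ with $\emptyset\ne Y_i\subseteq Q$. These attributes, together with $R(C)$, form a clique whose CUI sets are nonempty and pairwise disjoint. The number of blocks plus $|R(C)|$ is therefore at most $\tau$, and $|\mathcal F(C)|\le2^\tau$.

Now take a description $(x,C,R)$ of a live class with $|R|$ minimal. By Step 3, $R\subseteq R(C)$. Moves that use conditions of $C$ affect only $Y(C)$, so they leave $C$ and the cycles in place. By (∗), a token in $Y_i$, for $i\in C$, is always alone there and can be moved anywhere in $Y_i$. It can thus travel along any chain of links.

If a block held two tokens, moving one toward the other would produce a crowded outcome. So each block $Q$ holds at most one token, and we move it to $\min Q$ with value $1$. Each token on a cycle can be given value $1$ using the condition of its predecessor. The resulting outcome has the required form. □

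### A.2 Proposition 7

*Proof.* As before, each clique outcome is a live class, so $N\le\rho$.

Let $\Gamma$ be the undirected graph with an edge $\{i,\min Y\}$ for each $\mathrm{CUI}(Y,i)\in\sigma$. Any $t$ vertices span at most $bt$ edges. Repeatedly deleting a vertex of least degree thus gives an ordering $\prec$ in which every vertex has at most $2b$ later neighbors in $\Gamma$.

In a given live class, choose $x$ to minimize the sum of the elements of $T=\operatorname{supp}(x)$, and subject to this to have the most values equal to $1$. Whenever $\mathrm{CUI}(Y,i)\in\sigma$, $i\in T$ and $j\in T\cap Y$, we have
$$j=\min Y\quad\text{and}\quad x_j=1, \tag{3}$$
since otherwise a move would improve $x$.

By (3), $C_0=\{i\in T:x_i\ne1\}$ is a clique of $M$. Extend it to a clique $C$ by scanning $T\setminus C_0$ in the order $\prec$, adding each attribute whenever possible.

A rejected attribute $j$ is nonadjacent in $M$ to some $i$ already in $C$. If $i\in C_0$, then (3) forces $j=\min Y$ for one of the at most $b$ conditions of $i$. If $i\notin C_0$, then (3) shows that $j$ is one of the at most $2b$ later neighbors of $i$ in $\Gamma$.

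So $T\setminus C$ lies in a set of at most $2b\omega$ attributes, determined by $C$ and the values of $x$ on $C$. Also $x$ equals $1$ on $T\setminus C$. Each of the $N$ clique outcomes therefore accounts for at most $2^{2b\omega}$ live classes. □

### A.3 Proposition 8

*Proof.* For distinct cells $u,v$, exactly one of $u\in P_v$ and $v\in P_u$ holds. Thus $M$ has no edges, and Theorem 5 gives $\rho\le2(1+n(d-1))\le2nd$.

Fix an ordering, and let $k$ be the clique number of the resulting network. In a set $A$ of cells, call $(p,q)$ *row-final* if no $(p,q')\in A$ with $q'>q$ comes later in the ordering. Of two row-final cells in a row, the one with smaller $q$ comes later, and so it is a parent of the other. Each row therefore has at most $k$ row-final cells. Define *column-final* in the same way with the coordinates exchanged. The same bound holds for columns.

Let $A_0$ be the whole grid. Obtain $A_{t+1}$ from $A_t$ by deleting the row-final cells when $t$ is even, and the column-final cells when $t$ is odd. Each step deletes at most $km$ cells. If $m>2k^2$, then $A_{2k}$ is nonempty.

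From a cell of $A_{t+1}$ we can step to a cell of $A_t$ that is later in the ordering. The step increases only $q$ if $t$ is even, and only $p$ if $t$ is odd. Start in $A_{2k}$, take $2k$ such steps, and keep every second cell. We obtain $k+1$ cells that increase strictly in both coordinates and in the ordering. Each is a parent of all the earlier ones, which contradicts the choice of $k$. Hence $k\ge\sqrt{m/2}$. □

### A.4 Theorem 9

*Proof.* *Part 1.* Fix a regular $U$ satisfying $\sigma$, and let $W$ be close to $U$. Consider an application of (2) with $a^0=0$. For any $\eta>\delta(W)$ we can write, with $a$ and $z$ fixed,
$$W(a,y,z)=f+g\,W(0,y,z)+e(y),\qquad |e(y)|\le\eta .$$
When $W$ is substituted in (2), the left side minus the right side equals
$$e(y)-e(y^0)-\frac{W(0,y,z)-W(0,y^0,z)}{W(0,y^1,z)-W(0,y^0,z)}\,\bigl(e(y^1)-e(y^0)\bigr).$$
The fraction is bounded near $U$, so $W$ satisfies (2) with error $O(\delta(W))$.

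The right side of (2) is a Lipschitz function of its five arguments near their values under $U$. Moreover, $\delta(W)\to0$ as $W\to U$, as we see by using the functions $f,g$ of $U$. Induction along the finite sequence of Proposition 3 now shows that, in a small enough neighborhood of $U$, every computed value is within $O(\delta(W))$ of the corresponding value of $W$. If a denominator vanishes outside this neighborhood, the scheme may return any function.

*Part 2.* The function $U_*(x)=|x|$ is regular and satisfies every CUI condition. For an outcome $w$, let $e_w(x)$ be $1$ if $x$ agrees with $w$ on $\operatorname{supp}(w)$, and $0$ otherwise. These functions are linearly independent, since the matrix $e_w(x)$ is unitriangular when outcomes are sorted by support size.

For each live class $L$ put $V_L=\sum_{w\in L}e_w$. The span $\mathcal V$ of these functions has dimension $\rho$. We claim that for $V\in\mathcal V$ and $\mathrm{CUI}(Y,i)\in\sigma$, there are functions $\alpha,\beta$ with
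$$V(a,y,z)-V(0,y,z)=\alpha(a,z)+\beta(a,z)\,|y|. \tag{4}$$

It suffices to treat $V=V_L$. Only outcomes $w\in L$ with $w_i\ne0$ contribute to the difference, and each has at most one token in $Y$. Those with none contribute a function of $(a,z)$. If $w$ has one, then $L$ contains all outcomes that agree with $w$ outside $Y$ and have exactly one token in $Y$. Together these contribute $|y|$ times a function of $(a,z)$. This proves (4).

Let $W_\epsilon=U_*+\epsilon V$ and $g=1+\epsilon\beta$, which is positive for small $\epsilon>0$. By (4),
$$W_\epsilon(a,y,z)-g\,W_\epsilon(0,y,z)=\mathbf 1[a\ne0]+\epsilon\alpha-\epsilon\beta|z|-\epsilon^2\beta\,V(0,y,z). \tag{5}$$
Only the last term depends on $y$, so $\delta(W_\epsilon)=O(\epsilon^2)$.

Suppose a stable scheme makes fewer than $\rho$ queries on $U_*$. Queries are linear functionals, so all of them vanish on some nonzero $V\in\mathcal V$. On $W_\epsilon$ the scheme receives the same answers, asks the same questions, and returns $U_*$. Its error is $\epsilon\|V\|$, which is not $O(\epsilon^2)$. This is a contradiction.

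*Part 3.* Restrict $V$ to the span of the $N$ functions $e_w$ for clique outcomes $w$. Such a $w$ has no token in $Y$ when $w_i\ne0$, so $\beta=0$ in (4). By (5), $W_\epsilon$ satisfies $\sigma$ exactly, and it is regular for small $\epsilon$. A scheme that makes fewer than $N$ queries on $U_*$ cannot distinguish it from some such $W_\epsilon\neq U_*$. □

### A.5 Theorem 11

*Proof.* Call $T\subseteq S$ *sparse* if $|T\cap Y|\le1$ for all $\mathrm{CUI}(Y,i)\in\sigma$ with $i\in T$. An outcome is uncrowded exactly when its support is sparse. Call $T$ *nearly sparse* if deleting at most one element makes it sparse. Both properties pass to subsets.

Any $t$ elements of a sparse set contain at most $bt$ pairs that are nonadjacent in $M$. Greedy coloring in a degeneracy order therefore splits a sparse set into at most $2b+1$ cliques of $M$. Hence at most $N^{2b+1}$ outcomes have sparse support. Since $1+\sum_i(d_i-1)\le N$, at most $N^{2b+2}$ have nearly sparse support. We can list them in time $N^{O(b)}$ by adding one token at a time.

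A move from an uncrowded outcome leads to one with nearly sparse support. A graph search on the listed outcomes thus finds the live classes and a basis.

The induction of Proposition 3 can also be carried out within the list. To see this, consider an uncrowded outcome outside the live classes, and a shortest sequence of moves reaching it from a crowded one. Every support in the sequence is nearly sparse, and Lemma 2 preserves these supports. Sequences within live classes have sparse supports. All other outcomes used in (2) have supports contained in those already considered. We therefore obtain $U$ on the list with $N^{O(b)}$ operations.

For an outcome $r$, let $E(r)$ be the set of outcomes that differ from $r$ on a sparse set. Define $E^+(r)$ likewise with nearly sparse sets. The sizes of these sets do not depend on $r$, and we know $U$ on $E(0)$.

Suppose $U$ is known on $E(r)$. Let $w\in E^+(r)$ differ from $r$ on a set $T$ that is not sparse. Choose $\mathrm{CUI}(Y,i)\in\sigma$ with $i\in T$ and $|T\cap Y|\ge2$, and choose $j\in T\cap Y$. Apply (2) to $w$ with $a^0=r_i$, taking $y^0,y^1$ to agree with $r$ on $Y\setminus\{j\}$ and to have values $0,1$ at $j$. Each outcome on the right differs from $r$ on a proper subset of $T$. Proceeding in increasing order of $|T|$, we obtain $U$ on $E^+(r)$.

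If $r'$ differs from $r$ at one attribute, then $E(r')\subseteq E^+(r)$. At most $n\le N$ such steps take the reference from $0$ to $x$, and $x\in E(x)$. □
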